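# Simulated Annealing for Randomized Network Designs at a Dimension-Free Simulation Cost per Sweep

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the maximization of expected utility over $n$ binary decisions, such as which stations to keep in a monitoring network, when the utility is bounded and available only by simulation. Annealing at inverse temperature $J$ requires expected utilities to within $1/J$. Updating one decision can therefore take order $J^2$ simulations, and a sweep of $n$ separate updates takes order $nJ^2$. The replicated chain of Müller, Sansó and De Iorio avoids this nesting, but its acceptance rate can be exponentially small in $J$.

We show that if annealing is carried out over randomized designs, a whole sweep can be had for the price of one update. We analyze a chain that stores $J$ designs, recombines them, and uses one simulation per iteration. The benchmark is an ideal Gibbs sampler on the inclusion probabilities that knows expected utility exactly. For every bounded utility and all $n$ and $J$, the relaxation time of the chain is at most $CJ^2$ times that of the benchmark, the latter counted in sweeps. The constant $C$ is universal. A corresponding bound holds in relative entropy, and the relaxation bound extends to parameters simulated by reversible MCMC. The factor $J^2$ cannot be reduced, and for the original target on nonrandomized designs no algorithm has such a dimension-free guarantee. For planar lattice networks with interactions of finite range, $O(n^2)$ simulations bring expected utility within any fixed tolerance of the global maximum. This order is optimal.

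KEY WORDS: Augmented probability model; Entropy factorization; Expected utility maximization; Markov chain Monte Carlo; Optimal design.

## 1 INTRODUCTION

We study how many simulations are needed to maximize expected utility by annealing. Let $d\in\{0,1\}^n$ be a design, with $d_i=1$ if station $i$ is kept in a network. Let $p_d(\theta,y)=p(\theta)p_d(y\mid\theta)$ be the probability model for parameters and data, and let $u(d,\theta,y)$ be a bounded utility. The aim is to maximize $U(d)=\int u\,\mathrm dp_d$. We can simulate $u$ at any design, but we cannot evaluate $U$.

Müller, Sansó and De Iorio (2004), building on Bielza et al. (1999), proposed to carry out integration and maximization in one Markov chain. They attach $J$ simulated experiments to a common design, in such a way that the design has marginal distribution proportional to $U(d)^J$. The same replication underlies marginal mode estimation in Doucet et al. (2002) and data cloning in Lele et al. (2007). The hope behind the construction is that one combined simulation is cheaper than an integration nested within each optimization step.

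For bounded utilities, useful values of $J$ are typically at least of order $n$, and the combined chain then has difficulty moving. If the law of $u$ does not depend on $d$, its stationary acceptance probability is at most $\{(E\sqrt u)^2/Eu\}^J$. The chain is a pseudo-marginal sampler (Andrieu and Roberts, 2009), and the usual repair is to average simulations until the estimated log target has variance of order one (Doucet et al., 2015). This takes order $J^2$ simulations per proposal, and $nJ^2$ per sweep through the stations. Nesting has thus returned.

Other approaches also pay for each move separately. Noisy annealing uses a growing batch of simulations at every step (Gutjahr and Pflug, 1996; Bouttier and Gavra, 2019). For smooth, strongly log-concave targets with noisy evaluations, the bound of Chen et al. (2026) contains the product of dimension and noise variance.

We prove that a combined simulation can remove the factor $n$, with no assumption on the shape of $U$. Each replicate receives its own design, and the replicates are linked only through a vector of inclusion probabilities. Then $O(J^2)$ simulations do the work of a full sweep of an ideal annealer for these probabilities. We also prove that this change of target is necessary.

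The construction itself has a long history. The target is the equilibrium distribution of gene frequencies of Wright (1937). Watkins and Buttkewitz (2014) and Lember and Watkins (2022) constructed reversible population chains of the kind used here, and the proposal resembles the algorithm of Mühlenbein and Paass (1996). The benefit of varying all factors at once is familiar from factorial experiments and from Spall (1992). Rigorous gains under noise are known for particular test functions (Friedrich et al., 2017). A recent preprint (arXiv:2612.49284) gives a dimension-free sampler for strongly convex potentials observed through noisy Gaussian smoothing. Our contribution is the comparison with ideal annealing. We know of no earlier dimension-free comparison that holds for every bounded utility and every temperature.

Section 2 describes the probability model and the benchmark. Section 3 states the algorithms and the main result. Section 4 gives lower bounds and an application to spatial networks. Section 5 discusses limitations. Proofs are in the Appendix.

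## 2 AN AUGMENTED MODEL FOR RANDOMIZED DESIGNS

An increasing affine transformation of $u$ does not change the optimal design, so we assume throughout that
$$\tfrac12\le u\le 1 .$$
For $q\in[0,1]^n$ let $b_q(d)=\prod_i q_i^{d_i}(1-q_i)^{1-d_i}$ be the randomized design that keeps station $i$ with probability $q_i$. Its expected utility is $U(q)=\sum_d b_q(d)U(d)$.

The function $U(q)$ is affine in each coordinate. From any $q$ we can therefore reach a vertex in $n$ coordinate moves without decreasing $U$, and $U$ is monotone along each edge of the cube. Randomization thus leaves the maximum $U^*=U(d^*)$ unchanged and creates no deeper valleys.

Write $x_j=(d^j,\theta_j,y_j)$ for the $j$th replicate, and define
$$h_J(q,x_1,\dots,x_J)\propto\prod_{j=1}^J b_q(d^j)\,u(x_j)\,p_{d^j}(\theta_j,y_j). \tag{1}$$
The marginal density of $q$ is
$$\pi_J(q)\propto U(q)^J .$$
Given $q$, the replicates are independent with law $\mu_q(x)=b_q(d)u(x)p_d(\theta,y)/U(q)$. Given the replicates, the $q_i$ are independent $\mathrm{Beta}(k_i+1,J-k_i+1)$ variables, where $k_i=\sum_j d^j_i$.

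The benchmark is the ideal Gibbs sampler for $\pi_J$. It picks a random station and draws $q_i$ from its exact conditional distribution. A sweep consists of $n$ such updates. This is the randomized counterpart of the coordinatewise annealer of Müller (1999).

To describe its speed, write $\mathrm{Ent}(g)=E(g\log g)-Eg\log Eg$, with the analogous conditional notation. For $g\ge0$ put
$$\mathcal D(g)=\sum_{i=1}^n E\,\mathrm{Ent}(g\mid q_{-i}),$$
with expectations under $\pi_J$. If $g$ is a density with respect to $\pi_J$, the $i$th term is the relative entropy removed by an exact update of $q_i$. Let $T_J$ and $S_J$ be the smallest constants for which
$$\mathrm{Ent}(g)\le T_J\,\mathcal D(g),\qquad \mathrm{Var}(g)\le S_J\sum_{i=1}^nE\,\mathrm{Var}(g\mid q_{-i}) \tag{2}$$
hold for all $g$.

The constant $S_J$ is the relaxation time (inverse spectral gap) of the ideal sampler, measured in sweeps. The constant $T_J$ is the approximate tensorization constant of Caputo et al. (2015). Each sweep multiplies relative entropy by at most $e^{-1/T_J}$. Taking $g$ to depend on one coordinate shows that both constants are at least one. They equal one when $U$ is a product of one-station factors.

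## 3 RECOMBINING MCMC CHAINS

The first algorithm stores only the designs $X=(d^1,\dots,d^J)$.

**Algorithm 1.**

0. Draw $q$ uniformly from $[0,1]^n$, and draw $d^1,\dots,d^J$ independently from $b_q$.
1. Form a design $\tilde d$ by including each station $i$ independently with probability $(k_i+1)/(J+2)$.
2. Simulate one experiment $(\tilde\theta,\tilde y)\sim p_{\tilde d}$ and choose $j$ uniformly from $\{1,\dots,J\}$.
3. With probability $u(\tilde d,\tilde\theta,\tilde y)$, replace $d^j$ by $\tilde d$. Return to step 1.

Step 1 is equivalent to drawing $q$ from its conditional distribution in (1) and then drawing $\tilde d\sim b_q$. Given this $q$, an iteration replaces $d^j$, with probability $U(q)$, by a fresh design from $\mu_q$. The distribution of $X$ under $h_J$ is therefore stationary.

Let $X_t$ be the state after $t$ iterations, and let $\mathcal K_t$ be the relative entropy of its law with respect to the stationary law. Let $\tilde d_t$ be the design formed from $X_t$ in step 1. Let $g_t$ be the density, with respect to $\pi_J$, of the corresponding $q$.

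**Theorem 1.** *There is a universal constant $C$ such that the following hold for all $n\ge1$, $J\ge 1$ and $t\geq 0$, every probability model, and every utility with values in $[1/2,1]$. First,*
$$\mathcal D(g_t)\le CJ^2\,(\mathcal K_t-\mathcal K_{t+1}). \tag{3}$$
*Second, $\mathcal K_0\le J\log 2$ and*
$$\mathcal K_{t+1}\le\Big(1-\frac1{CJ^2T_J}\Big)\mathcal K_t . \tag{4}$$
*Consequently*
$$U^*-E\,U(\tilde d_t)\le\frac{n\log(J+1)}{J}+\exp\Big(-\frac{t}{CJ^2T_J}\Big). \tag{5}$$
*Inequalities (3) and (4) hold for any initial distribution.*

Proof: see the Appendix.

The left side of (3) adds up the progress of $n$ exact updates, one for each station. The right side is $CJ^2$ times the progress made with a single simulation. No factor $n$ appears. By Theorem 3 below, even one exact update can require order $J^2$ simulations.

The theorem also gives a cooling schedule. To increase $J$, append a design generated by step 1. Relative to $h_{J+1}$, the new density is at most twice the old density relative to $h_J$, so relative entropy increases by at most $\log2$. Start at $J=1$ and spend at least $CJ^2T_J$ iterations at level $J$. Since $2/e+\log 2<2$, relative entropy never exceeds 2. By (12) in the Appendix, the expected loss at level $J$ is then at most $\{2+n\log(J+1)\}/J$.

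When $p(\theta)$ is a posterior distribution given earlier data, independent simulation may be impossible. Suppose instead that we have a Markov kernel $M$ that is reversible for $p(\theta)$.

**Algorithm 2.** Store the full replicates $x_j$, and replace steps 2 and 3 as follows.

2'. Choose $j$ uniformly. Draw $\tilde\theta\sim M(\theta_j,\cdot)$ and $\tilde y\sim p_{\tilde d}(\cdot\mid\tilde\theta)$.

3'. With probability $u(\tilde d,\tilde\theta,\tilde y)$, replace $x_j$ by $(\tilde d,\tilde\theta,\tilde y)$. Return to step 1.

**Theorem 2.** *Suppose that $1/2\le u\le1$ and that $M$ has relaxation time at most $\tau$, where $\tau\ge1$. Then Algorithm 2 is reversible for the law of the replicates under $h_J$, and its relaxation time is at most $C\tau J^2S_J$ iterations. The same holds for Algorithm 1 with $\tau=1$.*

Proof: see the Appendix.

Algorithm 2 takes one step of $M$ per iteration, and the user need not know $\tau$.

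## 4 LOWER BOUNDS AND NETWORK DESIGN

In the lower bounds, an algorithm learns about the problem only by choosing designs and receiving independent simulated utilities. It may choose the designs adaptively and use unlimited memory and computation.

### 4.1 Limits of Simulation Based Annealing

**Theorem 3.** *Consider an algorithm that uses at most $N$ simulations, for utilities with values in $[1/2,1]$.*

*(a) Let $n\ge1$ and $J\ge6$. If the output is within total variation distance $1/10$ of $\pi_J$ whenever $T_J=1$, then $N\ge J^2/500$.*

*(b) Let $n\ge20$ and $J\ge4n\log n$, and consider the original target, proportional to $U(d)^J$ on $\{0,1\}^n$. If the output is within total variation distance $1/10$ of this target whenever the target satisfies the entropy inequality in (2) with constant 19, then*
$$N\ge \frac{nJ^2}{850\log^2 n}.$$

Proof: see the Appendix.

Part (a) shows that the power of $J$ in Theorem 1 is optimal. With $n=1$ it also gives the cost of a single exact update.

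Part (b) shows why the target has to be changed. For $\pi_J$, a bounded constant in (2) implies that $O(J^2\log J)$ simulations suffice. For the original target, the same hypothesis leaves a cost that is larger by nearly a factor $n$, whatever the algorithm.

### 4.2 Networks With Local Interactions

The constant $T_J$ can be very large at low temperature. Inequality (3) does not involve it, and gives global guarantees even when the chain is far from equilibrium. We use two assumptions.

(i) Changing one decision changes $U(d)$ by at most $L/n$.

(ii) There is a set $\Gamma$ of at most $\varepsilon n/L$ stations, and a partition of the other stations into blocks of size at most $b$, such that for each fixed $d_\Gamma$ the function $U$ is a sum of terms that each depend on one block.

For example, let the stations lie on a planar lattice. Let $U$ be an average of $n$ bounded local payoffs, each depending on the decisions within a fixed distance of one station. Then (i) holds with fixed $L$. Taking $\Gamma$ to be a suitably shifted grid of strips gives (ii) with $b=O(\varepsilon^{-2})$. The algorithm is not told the geometry.

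**Theorem 4.** *Assume $1/2\le u\le1$, (i) and (ii). Run Algorithm 1 with $J=\beta n$, and choose $t$ uniformly from $\{0,\dots,N-1\}$. Then*
$$U^*-E\,U(\tilde d_t)\le\varepsilon+\frac{\log(1+2\beta L)}{\beta}+C\beta^2e^{2\beta Lb}\,\frac{n^2}{N}. \tag{6}$$
*Conversely, let $\varepsilon\le1/16$. Any algorithm with $N\le n^2/(700\varepsilon^2)$ has expected loss at least $\varepsilon$ on some problem that satisfies (i) and (ii) with $L=b=1$ and $\Gamma$ empty.*

Proof: see the Appendix.

For the lattice example and any fixed tolerance, $O(n^2)$ simulations thus suffice, and for small tolerances this order is optimal. Nested annealing at the same temperature uses order $n^3$ simulations for its first sweep.

## 5 DISCUSSION

We have shown that combining integration and maximization in one chain yields a general saving, provided the replicates are not tied to a common design. One simulated utility carries a little information about every station, and the chain uses all of these pieces at once. Lemma 6 shows that for a bounded utility the pieces interfere with one another by at most a constant factor.

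The results have several limitations. The benchmark is the Gibbs sampler for randomized designs, and we do not claim that its speed at a given $J$ is comparable to that of the sampler on the vertices. On hard problems both are exponentially slow. We have shown that the factor $J^2$ is optimal, but not that the dependence on $T_J$ is. The constant in (6) grows exponentially as the tolerance decreases, and kriging utilities satisfy (ii) only approximately.

The comparison with nesting concerns independent simulations whose variance is of order one. Nested methods become cheaper when the noise is small or common random numbers are effective. Finally, the proof uses the bounded ratio between the largest and smallest expected utility. This is automatic after shifting a bounded utility, but it typically fails for marginal posterior probabilities in variable selection.

## References

Anari, N., Jain, V., Koehler, F., Pham, H. T., and Vuong, T.-D. (2022), "Entropic independence: optimal mixing of down-up random walks," *Proceedings of the 54th ACM Symposium on Theory of Computing*.

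Andrieu, C. and Roberts, G. O. (2009), "The pseudo-marginal approach for efficient Monte Carlo computations," *Annals of Statistics*, 37, 697–725.

arXiv:2612.49284, "Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body," preprint.

Bielza, C., Müller, P., and Ríos Insua, D. (1999), "Decision analysis by augmented probability simulation," *Management Science*, 45, 995–1007.

Bobkov, S. G. and Götze, F. (1999), "Exponential integrability and transportation cost related to logarithmic Sobolev inequalities," *Journal of Functional Analysis*, 163, 1–28.

Bouttier, C. and Gavra, I. (2019), "Convergence rate of a simulated annealing algorithm with noisy observations," *Journal of Machine Learning Research*, 20.

Caputo, P., Menz, G., and Tetali, P. (2015), "Approximate tensorization of entropy at high temperature," *Annales de la Faculté des Sciences de Toulouse*, 24, 691–716.

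Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. (2026), "High-accuracy log-concave sampling with stochastic queries," arXiv:2602.14342.

Dani, V., Hayes, T. P., and Kakade, S. M. (2008), "The price of bandit information for online optimization," *Advances in Neural Information Processing Systems 20*.

Doucet, A., Godsill, S. J., and Robert, C. P. (2002), "Marginal maximum a posteriori estimation using Markov chain Monte Carlo," *Statistics and Computing*, 12, 77–84.

Doucet, A., Pitt, M. K., Deligiannidis, G., and Kohn, R. (2015), "Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator," *Biometrika*, 102, 295–313.

Friedrich, T., Kötzing, T., Krejca, M. S., and Sutton, A. M. (2017), "The compact genetic algorithm is efficient under extreme Gaussian noise," *IEEE Transactions on Evolutionary Computation*, 21, 477–490.

Gross, L. (1975), "Logarithmic Sobolev inequalities," *American Journal of Mathematics*, 97, 1061–1083.

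Grunewald, N., Otto, F., Villani, C., and Westdickenberg, M. G. (2009), "A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit," *Annales de l'Institut Henri Poincaré B*, 45, 302–351.

Gutjahr, W. J. and Pflug, G. C. (1996), "Simulated annealing for noisy cost functions," *Journal of Global Optimization*, 8, 1–13.

Holley, R. (1971), "Free energy in a Markovian model of a lattice spin system," *Communications in Mathematical Physics*, 23, 87–99.

Holley, R. and Stroock, D. (1987), "Logarithmic Sobolev inequalities and stochastic Ising models," *Journal of Statistical Physics*, 46, 1159–1194.

Lele, S. R., Dennis, B., and Lutscher, F. (2007), "Data cloning: easy maximum likelihood estimation for complex ecological models using Bayesian Markov chain Monte Carlo methods," *Ecology Letters*, 10, 551–563.

Lember, J. and Watkins, C. (2022), "An evolutionary model that satisfies detailed balance," *Methodology and Computing in Applied Probability*, 24, 1–37.

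Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A., and Wu, D. X. (2024), "Locally stationary distributions: a framework for analyzing slow-mixing Markov chains," *Proceedings of the 65th IEEE Symposium on Foundations of Computer Science*.

Miclo, L. (1999), "An example of application of discrete Hardy's inequalities," *Markov Processes and Related Fields*, 5, 319–330.

Mühlenbein, H. and Paass, G. (1996), "From recombination of genes to the estimation of distributions I. Binary parameters," *Parallel Problem Solving from Nature IV*, 178–187.

Müller, P. (1999), "Simulation based optimal design," in *Bayesian Statistics 6*, 459–474, Oxford University Press.

Müller, P., Sansó, B., and De Iorio, M. (2004), "Optimal Bayesian design by inhomogeneous Markov chain simulation," *Journal of the American Statistical Association*, 99, 788–798.

Spall, J. C. (1992), "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Transactions on Automatic Control*, 37, 332–341.

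Watkins, C. and Buttkewitz, Y. (2014), "Sex as Gibbs sampling: a probability model of evolution," arXiv:1402.2704.

Wright, S. (1937), "The distribution of gene frequencies in populations," *Proceedings of the National Academy of Sciences*, 23, 307–320.

## APPENDIX: PROOFS

Think of the stored designs as a $J\times n$ array. An ideal update of $q_i$ concerns column $i$, whereas the algorithm updates a row. We first show that entropy along a column is controlled by its individual entries, at the cost of a factor $J$. We then show that the contributions of all $n$ entries of a row add up to at most four times the entropy of that row. The separation of $q$ from the replicates follows the two-scale method of Grunewald et al. (2009).

We use four standard facts.

(E1) $\mathrm{Ent}$ is convex, and $\mathrm{Ent}(\psi)=\mathrm{Ent}\{E(\psi\mid\mathcal F)\}+E\,\mathrm{Ent}(\psi\mid\mathcal F)$.

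(E2) Under a product measure, $\mathrm{Ent}(\psi)\le\sum_jE\,\mathrm{Ent}(\psi\mid x_{-j})$, and likewise for the variance.

(E3) $E(\psi Z)\le\mathrm{Ent}(\psi)+E\psi\,\log Ee^Z$.

(E4) $\mathrm{Ent}(\psi)=\inf_{c>0}E\,\Phi(\psi,c)$, where $\Phi(a,c)=a\log(a/c)-a+c\ge(\sqrt a-\sqrt c)^2$. The infimum is attained at $c=E\psi$. In particular $\mathrm{Ent}(\psi)\ge\mathrm{Var}\sqrt\psi$.

The formula in (E4) gives $E\,\mathrm{Ent}(\psi\mid\mathcal F)$ when $c$ ranges over $\mathcal F$-measurable functions. It extends both quantities to unnormalized measures and shows that they increase with the measure (Holley and Stroock, 1987).

### A.1 Three Lemmas

**Lemma 5.** *There is a universal constant $C_1$ such that, for $r\in[1/2,2]$ and the distribution $w_k\propto r^k$ on $\{0,\dots,J\}$, every $f\ge0$ satisfies*
$$\mathrm{Ent}_w(f)\le C_1\sum_{k=0}^{J-1}(k+1)(J-k)\min(w_k,w_{k+1})\big(\sqrt{f_{k+1}}-\sqrt{f_k}\big)^2 .$$

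*Proof.* By reflection we may take $r=e^{-\gamma}$ with $0\le\gamma\le\log2$. Put $K=J+1$. The coefficient of the edge $(l-1,l)$ is $c_l=l(K-l)w_l$. Let $W_l=\sum_{k\ge l}w_k$ and $V_l=1-W_l$, and let $m$ be a median of $w$.

We use the criterion of Bobkov and Götze (1999) in the discrete form of Miclo (1999). It states that the best constant in such an inequality is at most a universal multiple of $\max(B_+,B_-)$, where
$$B_+=\max_{l>m}\;W_l\log\frac1{W_l}\sum_{s=m+1}^l\frac1{c_s},\qquad B_-=\max_{1\le l\le m}\;V_l\log\frac1{V_l}\sum_{s=l}^m\frac1{c_s}.$$

Since $w$ is nonincreasing and $W_l=r^l\sum_{k<K-l}w_k$, we have $r^l(K-l)/K\le W_l\le r^l$. Hence $\log(1/W_l)\le\gamma l+l/(K-l)$. Also $W_l\le(K-l)w_l$, and summing the geometric series gives $\gamma W_l\le2w_l$. Therefore
$$W_l^2\log(1/W_l)\le3c_lw_l. \tag{7}$$

For $1\le l\le m$ we have $r^l\ge W_l\ge1/2$, so $V_l\le lw_0\le2lw_l$. Also $V_l\ge l/K$, so $\log(1/V_l)\le(K-l)/l$. Therefore
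$$V_l^2\log(1/V_l)\le4c_lw_l\le4c_lw_{l-1}. \tag{8}$$

The function $F(v)=1/\{v^2\log(1/v)\}$ decreases on $(0,1/2]$. Splitting the integral at $v^{-1/2}$ shows that
$$\int_v^{1/2}F=\int_2^{1/v}\frac{\mathrm dz}{\log z}\le4vF(v).$$
Since $w_s=W_s-W_{s+1}$, inequality (7) gives
$$\sum_{s=m+1}^l\frac1{c_s}\le3\sum_{s=m+1}^lw_sF(W_s)\le3\Big\{W_lF(W_l)+\int_{W_l}^{1/2}F\Big\}\le15\,W_lF(W_l).$$
Thus $B_+\le15$. The same argument with (8) and $w_{s-1}=V_s-V_{s-1}$ gives $B_-\le20$. ∎

The next lemma removes the dimension. It is an inequality of the type called entropic independence by Anari et al. (2022).

**Lemma 6.** *Let $q\in(0,1)^n$, and let $\psi\ge0$ be a bounded function of one replicate. Under $\mu_q$,*
$$\sum_{i=1}^n\mathrm{Ent}\{E(\psi\mid d_i)\}\le4\,\mathrm{Ent}(\psi).$$

*Proof.* For a function $Z$ of $d$ and a distribution $\nu$, put
$$\Lambda_\nu(Z)=\log E_\nu e^Z-E_\nu Z=\inf_{a}E_\nu\{e^{Z-a}-1-(Z-a)\}.$$
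The last integrand is nonnegative. The law of $d$ under $\mu=\mu_q$ lies between $cb_q$ and $2cb_q$, where $c=1/\{2U(q)\}$. Hence $c\Lambda_{b_q}\le\Lambda_\mu\le2c\Lambda_{b_q}$. If each $Z_i$ depends only on $d_i$, independence under $b_q$ gives
$$\Lambda_\mu\Big(\sum_iZ_i\Big)\le2c\sum_i\Lambda_{b_q}(Z_i)\le2\sum_i\Lambda_\mu(Z_i).$$

Normalize so that $E\psi=1$. Put $\psi_i=E(\psi\mid d_i)$ and $Z_i=\log\{(1+\psi_i)/2\}$. Then $Ee^{Z_i}=1$, so $\Lambda_\mu(Z_i)=-EZ_i$. By (E3) with $Z=\sum_i Z_i$,
$$\mathrm{Ent}(\psi)\ge E\{(\psi-1)Z\}-\Lambda_\mu(Z)\ge\sum_iE\{(1+\psi_i)Z_i\}=2\sum_iE\,\varphi\Big(\frac{\psi_i-1}2\Big),$$
where $\varphi(z)=(1+z)\log(1+z)-z$.

The ratio $\varphi(z)/z^2=\int_0^1(1-s)/(1+sz)\,\mathrm ds$ is decreasing. It equals $1$ at $z=-1$ and $1/2$ at $z=0$. Thus $\varphi(z/2)\ge\varphi(z)/8$ for $z\ge-1$. Since $E\varphi(\psi_i-1)=\mathrm{Ent}(\psi_i)$, the result follows. ∎

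For a function $\psi\ge0$ of the replicates, define under $h_J$
$$\mathcal R(\psi)=\sum_{j=1}^JE\,\mathrm{Ent}(\psi\mid q,x_{-j}).$$

**Lemma 7.** *If $\psi\ge0$ is a bounded function of the replicates and $g=E(\psi\mid q)$, then $\mathcal D(g)\le C_2J\,\mathcal R(\psi)$, where $C_2=12C_1$.*

*Proof.* Fix $i$. Until the last paragraph, everything is conditional on $q_{-i}$. Write $U(q)=(1-q_i)A+q_iB$, where $A,B\in[1/2,1]$, and put $Z=\int_0^1U(q)^J\mathrm dq_i$. Integrating (1) shows that the column count $k_i$ has distribution
$$w_k=\frac{B^kA^{J-k}}{(J+1)Z},\qquad k=0,\dots,J.$$
Given $k_i$, the replicates are independent of $q_i$. With $f_k=E(\psi\mid k_i=k)$ we therefore have $g=E(f_{k_i}\mid q)$. By (E1),
$$\mathrm{Ent}(g\mid q_{-i})\le\mathrm{Ent}_w(f). \tag{9}$$

For $a\in\{0,1\}$ put $\psi^a_{ij}=E(\psi\mid q,x_{-j},d^j_i=a)$. This does not depend on $q_i$, because $\mu_q(\cdot\mid d_i=a)$ does not. Put
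$$G_{ij}=\Big(\sqrt{\psi^1_{ij}}-\sqrt{\psi^0_{ij}}\Big)^2,\qquad \ell_j=k_i-d^j_i .$$

Given its count, column $i$ is a uniformly chosen subset of the rows. Given the column, the rows are independent with laws $\mu_q(\cdot\mid d_i=d_i^j)$. Now choose $j$ uniformly, and then a uniform $k$-subset of the other rows. This produces a uniform $k$-subset of all rows, and adding $j$ produces a uniform $(k+1)$-subset. Hence
$$f_{k+a}=\frac1J\sum_jE(\psi^a_{ij}\mid\ell_j=k),\qquad a=0,1.$$
The function $(s,s')\mapsto(\sqrt s-\sqrt{s'})^2$ is convex, so
$$\big(\sqrt{f_{k+1}}-\sqrt{f_k}\big)^2\le\frac1J\sum_jE(G_{ij}\mid\ell_j=k). \tag{10}$$

Let $m_i=q_iB/U(q)$ be the probability that $d_i=1$ under $\mu_q$. Given $q$, the count $\ell_j$ is binomial with parameters $J-1$ and $m_i$. Using $U(q)\le\max(A,B)$ and the beta integral,
$$\begin{aligned}E\{m_i(1-m_i)\mathbf 1(\ell_j=k)\}&=\binom{J-1}k\frac{B^{k+1}A^{J-k}}Z\int_0^1\frac{q_i^{k+1}(1-q_i)^{J-k}}{U(q)}\,\mathrm dq_i\\&\ge\frac{(k+1)(J-k)}{J(J+2)}\min(w_k,w_{k+1}).\end{aligned}$$
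Given $\ell_j$, the rows $x_{-j}$ are independent of $q_i$, so $G_{ij}$ is independent of $m_i$. Combining the last display with (9), Lemma 5 and (10) gives
$$\mathrm{Ent}(g\mid q_{-i})\le C_1(J+2)\sum_jE\{m_i(1-m_i)G_{ij}\mid q_{-i}\}.$$

Take expectations and sum over $i$. For fixed $j$, $q$ and $x_{-j}$, regard $\psi$ as a function of $x_j\sim\mu_q$. Then $m_i(1-m_i)G_{ij}$ is the variance of $\{E(\psi\mid d_i^j)\}^{1/2}$. By (E4) and Lemma 6,
$$\sum_im_i(1-m_i)G_{ij}\le4\,\mathrm{Ent}(\psi\mid q,x_{-j}).$$
Thus $\mathcal D(g)\le4C_1(J+2)\mathcal R(\psi)\le 12C_1J\,\mathcal R(\psi)$. ∎

### A.2 Proof of Theorem 1

Take $C=4(C_2+1)$. Let $\psi_t$ be the density of $X_t$ with respect to the stationary law. After $q$ is drawn, $\psi_t$ is also the density of $(q,X_t)$ with respect to its law under $h_J$, and $g_t=E(\psi_t\mid q)$.

If row $j$ is chosen, this joint density becomes
$$U(q)\,E(\psi_t\mid q,x_{-j})+\{1-U(q)\}\psi_t .$$
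The law of $(q,x_{-j})$ is unchanged. Since $U(q)\ge1/2$, convexity shows that the entropy conditional on $(q,x_{-j})$ is at least halved. Averaging over $j$ and discarding $q$ cannot increase relative entropy. By (E1),
$$\mathcal K_t-\mathcal K_{t+1}\ge\frac{\mathcal R(\psi_t)}{2J}. \tag{11}$$
Together with Lemma 7, this proves (3).

The rows are independent given $q$. By (E1), (E2), (2) and Lemma 7,
$$\mathcal K_t=\mathrm{Ent}(g_t)+E\,\mathrm{Ent}(\psi_t\mid q)\le T_J\mathcal D(g_t)+\mathcal R(\psi_t)\le(C_2+1)JT_J\,\mathcal R(\psi_t).$$
Together with (11), this proves (4). Step 0 gives $\psi_0=\int U(q)^J\mathrm dq\big/\prod_jU(d^j)\le2^J$, so $\mathcal K_0\le J\log2$.

Finally, $U(q)\ge U^*b_q(d^*)$ implies
$$E_{\pi_J}(U^*/U)^J=\frac{(U^*)^J}{\int U(q)^J\,\mathrm dq}\le(J+1)^n.$$
We have $U^*-U\le\log(U^*/U)$ and $E\,U(\tilde d_t)=E_{\pi_J}(g_tU)$. Applying (E3) with $Z=J\log(U^*/U)$ gives
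$$U^*-E\,U(\tilde d_t)\le\frac{\mathrm{Ent}(g_t)+n\log(J+1)}J\le\frac{\mathcal K_t+n\log(J+1)}J . \tag{12}$$
This proves (5). ∎

### A.3 Proof of Theorem 2

Let $\phi$ be a bounded function of the replicates. Apply Lemma 7 to $\psi=1+\delta\phi$ and let $\delta\to0$. This gives the same inequality with variances in place of entropies. The law of total variance, (E2) and (2) then give
$$\mathrm{Var}(\phi)\le(C_2+1)JS_J\sum_jE\,\mathrm{Var}(\phi\mid q,x_{-j}). \tag{13}$$

Fix $q$ and consider one row. The proposal kernel is reversible for $\lambda_q=b_q(d)p(\theta)p_d(y\mid\theta)$. For a function $f$ of the row, its Dirichlet form is $E\,\mathrm{Var}(f\mid\theta)$ plus the Dirichlet form of $M$ at $E(f\mid\theta)$, both under $\lambda_q$. It is therefore at least $\mathrm{Var}_{\lambda_q}(f)/\tau$.

Under $\mu_q=u\lambda_q/U(q)$, the probability flow of accepted moves from $x$ to $\tilde x$ is the proposal flow multiplied by $u(x)u(\tilde x)/U(q)$. This factor is symmetric and at least $1/\{4U(q)\}$. Also $\mathrm{Var}_{\mu_q}(f)\le\mathrm{Var}_{\lambda_q}(f)/U(q)$. The row update is thus reversible for $\mu_q$, with Dirichlet form at least $\mathrm{Var}_{\mu_q}(f)/(4\tau)$.

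Averaging over $q$, $j$ and $x_{-j}$ shows that Algorithm 2 is reversible, with Dirichlet form at least $(4\tau J)^{-1}\sum_jE\,\mathrm{Var}(\phi\mid q,x_{-j})$. Now apply (13). For Algorithm 1, take $M(\theta,\cdot)=p(\cdot)$ and restrict to functions of the designs. ∎

### A.4 Proof of Theorem 3

In all lower bounds we take $u\in\{1/2,1\}$, with $\Pr(u=1\mid d)=2U(d)-1\in[1/4,3/4]$. Two such Bernoulli laws whose success probabilities differ by $\delta$ have relative entropy at most $16\delta^2/3$. Relative entropies of successive simulations add by the chain rule, also when designs are chosen adaptively.

*(a)* Let $U_\pm(d)=\frac34\{1\pm(2d_1-1)/J\}$. Both targets are product measures, so $T_J=1$. The variable $z=2q_1-1$ has density proportional to $(1\pm z/J)^J$ on $[-1,1]$. For $z>0$ the ratio of the two densities is at least $e^{2z}$, and the density of $|z|$ is increasing. The total variation distance between the targets is therefore at least
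$$E\tanh|z|\ge\int_0^1\tanh z\,\mathrm dz>0.43 .$$
The two output distributions must then be at distance at least $0.23$. Each simulation contributes relative entropy at most $48/J^2$. Pinsker's inequality gives $0.23^2\le24N/J^2$, so $N\ge J^2/500$.

*(b)* Let $U_0(d)=\frac78\,n^{-|d|/J}$, where $|d|=\sum_id_i$. Let $e_i$ be the design that contains only station $i$. Let $U_i$ agree with $U_0$, except that $U_i(e_i)=7/8$. All values lie in $[5/8,7/8]$. The target for $U_0$ has product weights $w_0(d)=n^{-|d|}$, with total mass $Z_0\le e$. The target for $U_i$ has weights $w=w_0+(1-1/n)\delta_{e_i}$.

We first verify the entropy inequality for $w$, using unnormalized entropies as in (E4). Let $\mathcal D_w(g)$ be the sum over edges of the cube of the two-point entropies of $g$. Put $E_0=\mathrm{Ent}_{w_0}(g)$. By (E2) and monotonicity, $E_0\le\mathcal D_{w_0}(g)\le\mathcal D_w(g)$.

For two points of unit weight and values $a$ and $c$, entropy lies between $\frac12(\sqrt a-\sqrt c)^2$ and $(\sqrt a-\sqrt c)^2$. The lower bound is (E4), and the upper bound is the two-point inequality of Gross (1975). Let $\bar g$ be the mean of $g$ under $w_0$. By (E1), $\mathrm{Ent}_w(g)-E_0$ is the entropy of the two values $\bar g$ and $g(e_i)$ with weights $Z_0$ and $1-1/n$. Both weights are at most 3. Since $w_0(0)=w(0)=w(e_i)=1$,
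$$\begin{aligned}\mathrm{Ent}_w(g)&\le E_0+6\big(\sqrt{\bar g}-\sqrt{g(0)}\big)^2+6\big(\sqrt{g(0)}-\sqrt{g(e_i)}\big)^2\\&\le7E_0+12\,\mathcal D_w(g)\le19\,\mathcal D_w(g).\end{aligned}$$

The target for $U_i$ gives $e_i$ probability at least $1/(e+1)>1/4$. Under $U_i$ the algorithm must therefore output $e_i$ with probability at least $0.15$. Let $N_i$ be the expected number of simulations at $e_i$ under $U_0$, so that $\sum_iN_i\le N$. The relative entropy of the run under $U_0$ with respect to the run under $U_i$ is at most $17N_i\log^2n/J^2$. Apply Pinsker's inequality, average over $i$, and use concavity of the square root. This gives
$$0.15\le\frac1n+\Big(\frac{17N\log^2n}{2nJ^2}\Big)^{1/2}.$$
The result follows for $n\ge20$. ∎

### A.5 Proof of Theorem 4

The idea that small entropy production forces local equilibrium goes back to Holley (1971). See also Liu et al. (2024).

Properties (i) and (ii) pass from $U(d)$ to $U(q)$ by averaging. For a block $B$ let $U_B^*=\max_{q_B}U(q)$, which is a function of $q_{-B}$. Compare $q$ with the point that agrees with $q$ on $\Gamma$ and with $d^*$ elsewhere. By (i) and (ii),
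$$U^*-U(q)\le\varepsilon+\sum_B\{U_B^*-U(q)\}\le\varepsilon+\sum_B\log\{U_B^*/U(q)\}. \tag{14}$$

Every partial derivative of $J\log U$ is at most $\lambda=2\beta L$ in absolute value. The maximum $U^*_B$ is attained at a vertex of the block, so
$$\int(U/U_B^*)^J\,\mathrm dq_B\ge\Big(\int_0^1e^{-\lambda s}\mathrm ds\Big)^{|B|}\ge(1+\lambda)^{-|B|}.$$
Applying (E3) conditionally on $q_{-B}$ gives
$$J\,E_{\pi_J}\{g_t\log(U_B^*/U)\}\le E\,\mathrm{Ent}(g_t\mid q_{-B})+|B|\log(1+\lambda).$$

The conditional density of $q_B$ varies by a factor of at most $e^{\lambda b}$. Compare it with the uniform density by (E4), use (E2), and compare back. This gives
$$E\,\mathrm{Ent}(g_t\mid q_{-B})\le e^{\lambda b}\sum_{i\in B}E\,\mathrm{Ent}(g_t\mid q_{-i}).$$
Summing over the blocks in (14), we obtain
$$U^*-E\,U(\tilde d_t)\le\varepsilon+\frac{\log(1+\lambda)}\beta+\frac{e^{\lambda b}}J\,\mathcal D(g_t).$$
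By (3), $\sum_{t<N}\mathcal D(g_t)\le CJ^2\mathcal K_0\le CJ^3$. Averaging over $t$ proves (6).

The converse is the usual argument for linear payoffs, as in Dani et al. (2008). For a uniformly chosen $\sigma\in\{-1,1\}^n$, let
$$U_\sigma(d)=\frac34+\frac{2\varepsilon}n\sum_i\sigma_i(2d_i-1).$$
Changing $\sigma_i$ changes every success probability by $8\varepsilon/n$. The two runs then have relative entropy at most $342N\varepsilon^2/n^2<1/2$, and hence total variation distance at most $1/2$. Each decision is therefore wrong with probability at least $1/4$. Each wrong decision costs $4\varepsilon/n$, so the expected loss is at least $\varepsilon$ for some $\sigma$. ∎
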